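# On the Complexity of Testing Minor-Closed Properties under an Unknown Vertex Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vertex-distribution-free testing of bounded-degree graphs, the tester samples vertices from an unknown distribution, and this distribution also defines the distance between graphs. The known sublinear tester for cycle-freeness in this setting uses an evaluation oracle for the distribution, and its complexity is governed by the effective support size. We determine what can be done without this oracle, for every minor-closed property.

For planarity, cycle-freeness, and every other nontrivial minor-closed property that contains all forests, the query complexity on $N$-vertex graphs is $2^{\Theta(\sqrt{\log N})}$. All remaining minor-closed properties have constant query complexity. Given a bound $n$ on the effective support size, the complexity in the first case becomes $\min(n,2^{\sqrt{\log N}})^{\Theta(1)}$, whereas an evaluation oracle reduces it to a constant.

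The upper bound rests on a partition oracle for minor-free graphs that cuts *each fixed edge* with small probability, rather than a small fraction of all edges. This oracle makes $2^{O(\sqrt{\log N})}$ queries, which is optimal.

**Organization.** Sections 1.1 and 1.2 present the model and the basic difficulty. The results are stated in Section 1.3, their proofs are outlined in Section 1.4, and related work is discussed in Section 1.5. Section 1.6 fixes notation. The algorithms appear in Section 2, and the lower bound in Section 3.

## 1 Introduction

Every minor-closed property of bounded-degree graphs can be tested with a number of queries that is independent of the size of the graph [3, 12, 16]. This central result presumes that vertices can be sampled uniformly and that all of them are equally important. Goldreich [8] proposed to drop both assumptions. In his *vertex-distribution-free* (VDF) model, constant query complexity is possible only for properties that can also be so tested with one-sided error. This rules out even cycle-freeness.

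In response, he allowed the complexity to depend on the effective support size $n$ of the distribution, and supplied the tester with an evaluation oracle. This yields testers for bipartiteness and cycle-freeness of complexity $\widetilde O(\sqrt n)$ [9], and it is the stated motivation for his study of estimating the effective support size [10]. Two questions underlie that study. How much is the evaluation oracle worth to a tester? And, in its absence, is the effective support size the parameter that governs the complexity? We answer both for all minor-closed properties.

### 1.1 The model

Fix a degree bound $d\ge3$. A graph $G=(V,E)$ is accessed through its incidence function $g:V\times[d]\to V\cup\{\bot\}$, where $g(v,i)$ is the $i^{\rm th}$ neighbor of $v$.

**Definition 1.1** (VDF testing, following [8]): *For a distribution $\mathcal D$ on $V$, the graph $G$ is* $\epsilon$-far *from a property $\Pi$ if $\Pr_{v\sim\mathcal D,\,i\in[d]}[g(v,i)\ne g'(v,i)]>\epsilon$ for every $g'$ that represents a graph in $\Pi$ on the vertex set $V$. An* $\epsilon$-tester *is given $N=|V|$, oracle access to $g$, and samples of $\mathcal D$. For every $\mathcal D$, it must accept graphs in $\Pi$ and reject $\epsilon$-far graphs, each with probability at least $2/3$. Its* query complexity *counts both queries and samples.*

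In the *augmented* model [9], the tester also has an evaluation oracle, which returns $\mathcal D(v)$ on query $v$.

**Definition 1.2** (effective support size, cf. [10]): *We let $\mathtt{ess}_\epsilon(\mathcal D)$ denote the least size of a nonempty set $S$ such that $\mathcal D(S)\ge1-\epsilon$.*

A property is *minor-closed* if it is preserved under deleting vertices, deleting edges, and contracting edges. It is *nontrivial* if some graph does not have it.

### 1.2 Initial observations

**Observation 1.3** (testing by covering the effective support): *Given $n\ge\mathtt{ess}_{\epsilon/2}(\mathcal D)$, every minor-closed property can be $\epsilon$-tested with $O(n/\epsilon)$ queries.*

**Proof:** Take $\ell=\lceil6n/\epsilon\rceil$ samples. Accept if and only if the $N$-vertex graph formed by the edges incident to them has the property. Among the $n$ heaviest vertices, the expected unsampled mass is at most $n\cdot\max_x x(1-x)^\ell\le\epsilon/6$. So, with probability at least $2/3$, the total unsampled mass is at most $\epsilon$. In that case the examined subgraph is within distance $\epsilon$ of $G$. ■

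To do better, one would like to use a *partition oracle* [12]. Such an oracle gives local access to a partition of a minor-free graph into parts of constant size, while cutting a small fraction of the edges. The trouble is that $\mathcal D$ may be concentrated exactly where the oracle cuts. In a deep complete binary tree, for example, the oracle may cut all edges that are far from the leaves. We need a guarantee that holds for all distributions at once.

**Definition 1.4** (distribution-free partition oracle): *Consider a procedure that has access to $G$, to $N$, and to a random string $\omega$. It is a* distribution-free $(\epsilon,k)$-partition oracle *for $\Pi$ if the following two conditions hold.*

1. *For every $G$ and $\omega$ there is a partition of $V$ into connected sets of size at most $k$ such that, on input $v$, the procedure returns the part that contains $v$.*
2. *For every $G\in\Pi$ and every edge of $G$, the probability (over $\omega$) that this edge joins two different parts is at most $\epsilon$.*

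### 1.3 Our main results

Throughout, $\Pi$ is a nontrivial minor-closed property, and hidden constants may depend on $\Pi$, $d$ and $\epsilon$.

**Theorem 1.5** (a dichotomy for minor-closed properties):

1. *If some forest is not in $\Pi$, then, for every $\epsilon>0$, the property $\Pi$ has an $\epsilon$-tester of constant query complexity.*
2. *If all forests are in $\Pi$, then, for every $\epsilon\in(0,0.1]$, the query complexity of $\epsilon$-testing $\Pi$ is $2^{\Theta(\sqrt{\log N})}$.*

The substance is in Item 2, which covers planarity, outerplanarity, bounded treewidth and cycle-freeness. We know of no previous $o(N)$-query tester for any of these properties in the model of Definition 1.1. Our tester takes only a constant number of samples. The lower bound applies to adaptive testers with two-sided error, even when $V=[N]$. The upper bound is derived from the following result.

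**Theorem 1.6** (an optimal distribution-free partition oracle): *For every $\epsilon>0$ there is a constant $k$ such that $\Pi$ has a distribution-free $(\epsilon,k)$-partition oracle that makes $2^{O(\sqrt{\log N})}$ queries per call. For $\epsilon\le1/(1000d)$ and any constant $k$, such an oracle requires $2^{\Omega(\sqrt{\log N})}$ queries, even for forests.*

The next result shows that the effective support size governs the complexity up to the point $2^{\Theta(\sqrt{\log N})}$, and not beyond it.

**Theorem 1.7** (the role of the effective support size): *Suppose that $\Pi$ contains all forests, that $\epsilon\in(0,0.1]$, and that the tester is also given a bound $n\ge\mathtt{ess}_{\epsilon/2}(\mathcal D)$. Then, for sufficiently large $n$ and $N$, the query complexity is $\min(n,2^{\sqrt{\log N}})^{\Theta(1)}$.*

Lastly, all of this cost is due to the absence of the evaluation oracle.

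**Proposition 1.8** (using an evaluation oracle): *In the augmented model, for every $\epsilon>0$, the property $\Pi$ has an $\epsilon$-tester of constant query complexity. If $\Pi$ is preserved under adding isolated vertices, then this tester need not be given $N$.*

One-sided error testing of cycle-freeness requires $\Omega(\sqrt N)$ queries even under the uniform distribution [11, Prop. 4.3]. Hence, in the augmented model, constant-query testability does not imply constant-query testability with one-sided error. This answers [9, Open Problem 1.3].

We have not optimized the dependence on $\epsilon$, and our proof uses more than the mere existence of good partitions.

**Open Problem 1.9** (beyond excluded minors): *Does the upper bound of Theorem 1.6 hold for every hyperfinite class of bounded-degree graphs that is closed under taking subgraphs?*

### 1.4 Techniques

A minor-free graph has a hierarchy with $O(\log N)$ levels, analogous to the levels of a balanced tree. Knowing the hierarchy would allow us to partition the graph, but computing it level by level costs $d^{O(\log N)}$ queries. We work instead with steps of length $h=\Theta(\sqrt{\log N})$. At this scale each vertex has $2^{O(h)}$ neighbors, and there are only $O(h)$ levels. The naive cost is still $2^{O(h^2)}$, and the main task is to reduce it to $2^{O(h)}$.

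**Finding the way up (Section 2.1).** Each vertex holds a counter. In each of $O(h)$ rounds, it increments the counter if it finds a neighbor whose counter is at least as large. It may inspect only a *constant* number of neighbors per round, so it draws them from a distribution that is gradually boosted towards such neighbors. A set of neighbors of a restricted form (a *thin* set) is recorded and ignored once it becomes heavy under this distribution.

The neighbors that are truly higher in the hierarchy lie in one thin set, so they rarely cause an increment, and the counters stay small. On the other hand, suppose that two neighbors never record each other. In every round one of them is at least as high as the other, and boosting then forces one of their counters to become large. Hence, of every two neighbors, one is likely to record the other.

Deciding which sets are heavy requires inspecting all neighbors. We afford this by using information that is $\Omega(h)$ rounds old, and is therefore exponentially cheaper to compute.

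**From directions to a partition (Sections 2.2 and 2.3).** Following the recorded directions, each vertex $v$ obtains a set $Z_v$ of at most $2^{\sigma h}$ vertices, for a small constant $\sigma$. These sets intersect whenever their owners are at distance at most $h$. We then consider the shortest vector that fractionally hits all sets $Z_u$ for $u$ in a ball around $v$. By convexity, its direction changes slowly, on average over the radius, when $v$ moves. Correlated sampling from these vectors gives the partition.

**The lower bound (Section 3).** We hide a random regular graph, which supports $\mathcal D$, among finite random trees of depth $J=\Theta(\log N)$. Each tree node has a hidden *fuse* that bounds the depth of its subtree. An explorer that extends a path by one step is thrown back by $i$ steps with probability $\Theta(1/J)$, for each $i$. Heuristically, the cost $T(x)$ of reaching depth $x$ then satisfies $T''\approx T/J$, and so $T(J)=2^{\Omega(\sqrt J)}$. A counting argument proves this for all exploration strategies.

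### 1.5 Wider context

Goldreich [10] showed that samples and an evaluation oracle allow for estimating the effective support size at almost constant cost. Narayanan and Tětek [18] achieved constant cost. The complexity of testing without the oracle, with or without a bound on the effective support size, was raised in [9, Open Problem 1.6] for bipartiteness, with the remark that cycle-freeness may be easier. Theorems 1.5 and 1.7 settle the case of cycle-freeness up to a polynomial.

Random partitions as in Definition 1.4 are known to exist [14]. Elek [7] relates their existence, under the name uniform hyperfiniteness, to testing against unknown distributions. He also states constant-time testability results for planar inputs, assuming that adjacent vertices have probabilities within a constant factor and that the ratios can be queried. Proposition 1.8 needs no such assumption. Its proof is a weighted adaptation of [12].

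Item 1 of Theorem 1.5 is the easy side of the dichotomy. Its analogue in the standard model appears in [6], and special cases for the VDF model appear in [8].

Our hierarchy is a relative of the peeling process of Barenboim and Elkin [2]. The difficulty of simulating peeling with few queries is discussed by Mitrović, Rubinfeld and Singhal [17], whose bounds for bounded-degree forests are polynomial in $N$. Our counters resemble greedy load balancing [1], and our sampler resembles boosting by filtering [22]. We also use two-hop labels [5] and correlated sampling [15].

Brandt, Grunau and Rozhoň [4] disguise a high-girth graph by attaching trees to it, in a lower bound for deterministic coloring algorithms. Pemantle [20] studies a related search problem in a randomly labeled tree.

### 1.6 Conventions and notations

Logarithms are to base 2, and $B(v,\rho)$ is the set of vertices at distance at most $\rho$ from $v$. Note that $|B(v,\rho)|\le(2d)^\rho$. We count only queries, and allow real-valued randomness.

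A *local procedure* uses a random string that consists of an independent piece for each vertex, and the same string is used in all calls. A tester generates these pieces when they are first needed. A *boundary vertex* of a partition is one that has a neighbor in another part.

Fix $\tau\ge4$ such that all graphs in $\Pi$ are $K_\tau$-minor-free. We rely on two known theorems. The first is that $\Pi$ is characterized by finitely many forbidden minors [21]. The second is the following.

**Fact 1.10** (weak coloring numbers [13, Thm. 1.4]): *For every $K_\tau$-minor-free graph and every $h\ge1$, there is a linear order of the vertices with the following feature. Let $H_v$ be the set of all $z$ such that $z$ is the least vertex on some path of length at most $h$ from $v$ to $z$. Then, for every $v$,*
$$|H_v|\le w(h)\stackrel{\rm def}{=}\binom{h+\tau-2}{\tau-2}(\tau-3)(2h+1).$$

Consequently, if $\mathrm{dist}(u,v)\le h$, then the least vertex on a shortest path between $u$ and $v$ belongs to $H_u\cap H_v$.

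## 2 Algorithms

### 2.1 Finding the way up

We start with an abstract setting. Let $\Gamma$ be a graph of maximum degree at most $2^m$, and let $\Gamma(v)$ denote the set of neighbors of $v$. Each vertex $v$ comes with a family of subsets of $\Gamma(v)$, called its *thin sets*. A *probe* to $v$ returns $\Gamma(v)$ and this family.

A *hierarchy of height $R$* is a function $\lambda$ from the vertices to the integers in $[0,R]$ such that, for every $v$, the set
$$\mathrm{Up}(v)\stackrel{\rm def}{=}\{u\in\Gamma(v):\lambda(u)\ge\lambda(v)\}$$
is contained in a thin set of $v$. The algorithm is not given $\lambda$.

**Lemma 2.1** (the main lemma): *For every constant $\gamma\in(0,1)$ there is a constant $\kappa>0$ such that the following holds for all sufficiently large $m$. There is a local procedure that, on input $v$, makes $2^{O(m)}$ probes and returns at most $2^{\gamma m}$ thin sets of $v$, whose union is denoted $U_v$. If there is a hierarchy of height $\kappa m$, then every edge $\{u,v\}$ of $\Gamma$ satisfies*
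$$\Pr[u\in U_v\ \text{ or }\ v\in U_u]\ge1/2.$$

**Proof:** Let $C=2^9$, $\theta=2^{-\gamma m/2}$ and $\delta=\lfloor\gamma m/36\rfloor$. We first describe a global process, in which isolated vertices take no part.

**Algorithm 2.1.1** (the global process): *Each vertex $v$ has a counter $c_t(v)$ and a distribution $p_{v,t}$ on $\Gamma(v)$. For $t\le0$, the counter is $0$ and the distribution is uniform. In round $t=0,\ldots,m-1$, each vertex $v$ acts as follows.*

1. *Starting with $\Phi_{v,t}=\emptyset$, as long as some thin set $S$ of $v$ satisfies $p_{v,t-\delta}(S\setminus\Phi_{v,t})>\theta$, add the first such set to $\Phi_{v,t}$.*
2. *Let $A_{v,t}=\{u\in\Gamma(v)\setminus\Phi_{v,t}:c_t(u)\ge c_t(v)\}$.*
3. *Draw $C$ independent samples from $p_{v,t}$, using fresh randomness $\omega_{v,t}$. If one of them is in $A_{v,t}$, then set $c_{t+1}(v)=c_t(v)+1$ and call the first such sample the* witness. *Otherwise, set $c_{t+1}(v)=c_t(v)$.*
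4. *Define $p_{v,t+1}$ as the output distribution of the following experiment. With probability $1/2$, output a sample of $p_{v,t}$. Otherwise, draw $C$ samples of $p_{v,t}$ and output the first one that lies in $A_{v,t}$ (or the first sample, if there is none).*

*The output of $v$ consists of all thin sets chosen in Step 1, so that $U_v=\bigcup_t\Phi_{v,t}$.*

At most $m/\theta\le2^{\gamma m}$ sets are output. Note that $c_t$, $p_{v,t}$, $\Phi_{v,t}$ and $A_{v,t}$ are determined by the randomness of the rounds that precede round $t$. By Step 4, every $u\in\Gamma(v)$ satisfies
$$\tfrac12\cdot p_{v,t}(u)\le p_{v,t+1}(u)\le C\cdot p_{v,t}(u).\tag{1}$$

**Claim 2.1.2** (local simulation): *Let $\beta=12+36/\gamma$. Then $c_m(v)$ and the output of $v$ can be computed with at most $2^{2\beta m}$ probes.*

Proof: Consider two tasks for a vertex $x$: computing $c_0(x),\ldots,c_t(x)$, and drawing a sample of $p_{x,t}$ using randomness supplied by the caller. Let $Q_t$ be the worst-case number of probes used by the recursive implementation of either task, where $Q_t=1$ for $t\le0$. Both tasks probe $x$.

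By induction on the rounds, $p_{x,t-\delta}$ is determined by the answer to this probe and by the counters of $\Gamma(x)\cup\{x\}$ up to time $t-\delta$. Hence $\Phi_{x,t}$ can be computed with $2^{m+1}Q_{t-\delta}$ probes. In addition to $\Phi_{x,t}$, either task at time $t+1$ needs the counters of $x$ up to time $t$, at most $C$ samples of $p_{x,t}$, and the counters of these samples. Thus
$$Q_{t+1}\le(2C+1)\cdot Q_t+2^{m+1}\cdot Q_{t-\delta}.$$
Since $(2C+1)2^{-\beta}\le1/2$ and $2^{m+1}2^{-\beta(\delta+1)}\le1/2$, induction gives $Q_t\le2^{\beta(t+\delta)}$ for all $t\ge-\delta$. The computation of $c_m(v)$ finds all sets $\Phi_{v,t}$ along the way. ■

Set $j=\lceil15\beta/\gamma\rceil$ and $\kappa=1/(20j)$, and let $\lambda$ be a hierarchy of height $\kappa m$.

**Claim 2.1.3** (counters stay small): *For every $v$, it holds that $\Pr[c_m(v)\ge m/16]\le2^{-m}$.*

Proof: Call an increment of the counter of $x$ *false* if its witness is in $\mathrm{Up}(x)$. Since $\mathrm{Up}(x)$ is contained in a thin set, Step 1 guarantees that $p_{x,t-\delta}(\mathrm{Up}(x)\setminus\Phi_{x,t})\le\theta$. By Eq. (1), whatever happened in earlier rounds, a false increment of $x$ occurs in round $t$ with probability at most
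$$C\cdot C^\delta\theta\le C\cdot2^{-\gamma m/4}$$
over the choice of $\omega_{x,t}$.

Call $x$ *bad* if it has at least $j$ false increments in the global process. Fix the randomness of all vertices other than $x$, and expose $\omega_{x,0},\omega_{x,1},\ldots$ in order. It follows that $x$ is bad with conditional probability at most
$$(mC\cdot2^{-\gamma m/4})^j\le2^{-j\gamma m/5}\le2^{-3\beta m}.$$

Now consider the local computation of $c_m(v)$. Whether it ever reads the randomness of $x$ is determined by the randomness of the other vertices, because the execution up to the first such reading is. It reads the randomness of at most $2^{2\beta m}$ vertices. Summing over $x$, the probability that it reads the randomness of some bad vertex is at most $2^{2\beta m}\cdot2^{-3\beta m}\le2^{-m}$.

Suppose that this does not happen. We show, by induction on $\lambda(x)$, that every counter $c_t(x)$ evaluated in the computation is at most $j\cdot(\lambda(x)+1)$. Consider an increment of $x$ in a round $t'<t$ that is not false. Its witness $y$ has $\lambda(y)<\lambda(x)$, and $c_{t'}(y)$ is evaluated too. Hence $c_{t'}(x)\le c_{t'}(y)\le j\lambda(x)$. So, after the last such increment (if any), the counter is at most $j\lambda(x)+1$. At most $j-1$ false increments follow, which completes the induction.

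In particular, $c_m(v)\le j(\kappa m+1)<m/16$. ■

Call round $t$ *promising for $v$* if $p_{v,t}(A_{v,t})>1/C$.

**Claim 2.1.4** (the effect of boosting): *For every $u\in\Gamma(v)$, there are at most $m/4$ rounds $t$ that are not promising for $v$ and satisfy $u\in A_{v,t}$.*

Proof: In such a round, letting $a=p_{v,t}(A_{v,t})\le1/C$, we have
$$p_{v,t+1}(u)\ge\frac{p_{v,t}(u)}2\sum_{i=0}^{C-1}(1-a)^i\ge\frac C4\cdot p_{v,t}(u).$$
Suppose that there are $b$ such rounds. Using Eq. (1) in the other rounds, we get
$$1\ge p_{v,m}(u)\ge2^{-m}\cdot2^{-(m-b)}\cdot(C/4)^b=2^{8b-2m}.\qquad■$$

To finish the proof, suppose that $u\notin U_v$ and $v\notin U_u$. In every round, one of the two counters is at least as large as the other, so $u\in A_{v,t}$ or $v\in A_{u,t}$. One of these alternatives occurs in at least $m/2$ rounds. By Claim 2.1.4, one of the two vertices then has at least $m/4$ promising rounds.

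In a promising round, the counter is incremented with conditional probability at least $1-(1-1/C)^C>1/2$. By a Chernoff bound, the probability that a given vertex has at least $m/4$ promising rounds and a final counter below $m/16$ is $2^{-\Omega(m)}$. Together with Claim 2.1.3, applied to $u$ and to $v$, this bounds the failure probability by $2^{-\Omega(m)}\le1/2$. ■

### 2.2 Computing intersecting labels

An *$(h,K)$-labeling* of $G$ assigns to each vertex $v$ a set $Z_v$ such that:

- $v\in Z_v\subseteq B(v,2h)$ and $|Z_v|\le K$;
- $Z_u\cap Z_v\ne\emptyset$ whenever $\mathrm{dist}(u,v)\le h$.

The sets $H_v$ of Fact 1.10 form an $(h,w(h))$-labeling, but they depend on a global order. We now compute a somewhat larger labeling locally.

**Lemma 2.2** (a local labeling): *For every constant $\sigma>0$ and all sufficiently large $N$, there are $h=\Theta(\sqrt{\log N})$ and a local procedure that, on input $v$, makes $2^{O(h)}$ queries and returns a set $Z_v$ with $v\in Z_v\subseteq B(v,2h)$. If $G$ is $K_\tau$-minor-free, then these sets form an $(h,2^{\sigma h})$-labeling with probability at least $1-1/N$.*

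**Proof:** Fix the constants
$$s=\lceil\log(12d)/\sigma\rceil,\qquad\gamma=\frac1{2s(s+1)\lceil\log 2d\rceil},$$
and let $\kappa$ be given by Lemma 2.1. Next, set
$$r=\left\lceil\sqrt{\log(3N)/\kappa}\,\right\rceil,\quad h=sr,\quad m=h\lceil\log2d\rceil,\quad w=w(h),\quad M=3w^2(6d)^r.$$

Let $\Gamma$ join every two distinct vertices that are at distance at most $h$ in $G$. Its degrees are at most $2^m$. For $z$ at distance exactly $r$ from $v$, the *cone* of $v$ with *apex* $z$ is the set of all $u\in\Gamma(v)$ such that $z$ lies on a shortest path from $v$ to $u$.

A thin set of $v$ is a union of at most $w$ cones of $v$ and at most $M$ *extra* vertices of $\Gamma(v)$. We fix one such representation for each thin set. A probe to $v$ is answered by exploring $B(v,h)$, at a cost of $2^{O(h)}$ queries.

**Claim 2.2.1** (existence of a hierarchy): *If $G$ is $K_\tau$-minor-free, then $\Gamma$ has a hierarchy of height $\kappa m$.*

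Proof: Using the sets $H_u$ of Fact 1.10, define $W:V\to\mathbb R$ by
$$W(x)=1+\frac1{3w}\sum_{u:\,x\in H_u}W(u)+\frac1{3d}\sum_{u:\,\{u,x\}\in E}W(u).\tag{2}$$
This system has the form $W=\mathbf 1+AW$, where $A$ is nonnegative and has column sums at most $2/3$. So $W=\sum_{i\ge0}A^i\mathbf 1$ is a solution, and its entries lie in $[1,3N]$. Let $\lambda(v)=\lfloor(\log W(v))/r\rfloor$. Then $0\le\lambda(v)\le\log(3N)/r\le\kappa r\le\kappa m$.

Fix $v$. Each $u\in\mathrm{Up}(v)$ satisfies $W(u)\ge2^{-r}W(v)$. Assign $u$ to a vertex $z\in H_u\cap H_v$ that lies on a shortest path between $v$ and $u$. There are at most $w$ choices of $z$, and two cases.

1. Suppose that $\mathrm{dist}(v,z)\ge r$. Fix a shortest path from $v$ to $z$, and let $z'$ be its vertex at distance $r$ from $v$. All vertices assigned to $z$ lie in the cone with apex $z'$.
2. Suppose that $\mathrm{dist}(v,z)<r$. By the last term of Eq. (2), the value of $W$ grows by a factor of at most $3d$ along an edge, so $W(z)\le(3d)^rW(v)$. By the middle term, the values $W(u)$ of the vertices assigned to $z$ sum to at most $3wW(z)$. Hence there are at most $3w(6d)^r$ such vertices.

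Thus $\mathrm{Up}(v)$ is covered by at most $w$ cones and $M$ extra vertices. ■

Run $L=\lceil3\log N\rceil$ independent copies of the procedure of Lemma 2.1. Let $P_v$ consist of $v$ and all apexes in the thin sets returned for $v$. Let $Y_v$ consist of $v$ and all extra vertices in these sets. Define $Z_v$ as the set of all $y$ for which there is a sequence $v=x_0,x_1,\ldots,x_s$ with $x_{i+1}\in P_{x_i}$ and $y\in Y_{x_s}$.

Then $v\in Z_v\subseteq B(v,2h)$, and $Z_v$ is computed with $2^{O(h)}$ queries. Since $(s+1)\gamma m=r/2$, for large $N$ we have
$$|Z_v|\le(1+Lw2^{\gamma m})^s\cdot(1+LM2^{\gamma m})\le\mathrm{poly}(\log N)\cdot2^{r/2}(6d)^r\le(12d)^r\le2^{\sigma h}.$$

Now let $G$ be $K_\tau$-minor-free. With probability at least $1-N^2\cdot2^{-L}\ge1-1/N$, for every edge of $\Gamma$, one endpoint lies in a thin set returned for the other. Assume this, and let $\mathrm{dist}(u,v)\le h$.

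Start with $(x,y)=(u,v)$, and stop as soon as $y\in Y_x$ or $x\in Y_y$, which includes the case $x=y$. If we do not stop, then one of the two vertices, say $y$, lies in a cone of the other with apex $z\in P_x$. Replacing $x$ by $z$ decreases $\mathrm{dist}(x,y)$ by $r$. So we stop after at most $s$ replacements. At that point, if $y\in Y_x$ then $y\in Z_u\cap Z_v$, and otherwise $x\in Z_u\cap Z_v$. ■

### 2.3 From labels to a partition

The next lemma holds for arbitrary graphs.

**Lemma 2.3** (smoothing a labeling): *Let $h\ge2$. With any sets $Z_v$ that satisfy $v\in Z_v\subseteq B(v,2h)$, one can associate a random partition of $V$ into connected parts, each contained in a ball of radius $3h$. The part of $v$ is determined by the randomness, by the graph on $B(v,8h)$, and by the sets $Z_u$ for $u$ in this ball. If the sets form an $(h,K)$-labeling, then each edge is cut with probability at most $8\sqrt{(\ln K)/(h-1)}$.*

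**Proof:** For a nonempty $S\subseteq V$, let $b_S$ be the vector of least Euclidean norm in the nonempty closed convex set
$$\Big\{b\in\mathbb R^V:\ \sum_{z\in Z_u}b(z)\ge1\ \text{ for all }u\in S\Big\}.$$
This vector is nonzero and is supported on $\bigcup_{u\in S}Z_u$. Let $\phi(S)=\|b_S\|^2$ and $e_S=b_S/\|b_S\|$. Define a distribution $\nu_v$ on $B(v,3h)$ by
$$\nu_v(z)=\frac1{h-1}\sum_{\rho=1}^{h-1}e_{B(v,\rho)}(z)^2.$$

Give each vertex $z$ an independent exponential variable $\xi_z$ of rate 1. The *center* of $v$ is the vertex $z$ that minimizes $\xi_z/\nu_v(z)$ over the support of $\nu_v$. The parts are the connected components of the sets of vertices that share a center. The claims regarding radius and locality follow.

We turn to the cut probability. If $S\subseteq S'$, then $b_{S'}$ is feasible for $S$. Hence $\phi(S)\le\phi(S')$, and the minimality of $b_S$ gives $\langle b_{S'}-b_S,b_S\rangle\ge0$. Therefore
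$$\|e_S-e_{S'}\|^2\le2\left(1-\sqrt{\phi(S)/\phi(S')}\right)\le\ln\frac{\phi(S')}{\phi(S)}.\tag{3}$$

Fix an edge $\{u,v\}$, and write $\phi_\rho=\phi(B(v,\rho))$ and $\Delta_\rho=\ln(\phi_{\rho+1}/\phi_{\rho-1})$. We have $\phi_0=1/|Z_v|\ge1/K$. We also have $\phi_h\le K$, because the indicator vector of $Z_v$ is feasible for $B(v,h)$. Thus $\sum_{\rho=1}^{h-1}\Delta_\rho\le4\ln K$.

Both $B(u,\rho)$ and $B(v,\rho)$ contain $B(v,\rho-1)$ and are contained in $B(v,\rho+1)$. Comparing each of them to $B(v,\rho+1)$, Eq. (3) gives $\|e_{B(u,\rho)}-e_{B(v,\rho)}\|\le2\sqrt{\Delta_\rho}$. For unit vectors $e$ and $e'$, the Cauchy–Schwarz inequality gives $\frac12\sum_z|e(z)^2-e'(z)^2|\le\|e-e'\|$. So the total variation distance $\zeta$ between $\nu_u$ and $\nu_v$ satisfies
$$\zeta\le\frac2{h-1}\sum_{\rho=1}^{h-1}\sqrt{\Delta_\rho}\le4\sqrt{\frac{\ln K}{h-1}}.$$

Lastly, a vertex $z$ that lies in both supports is the center of both $u$ and $v$ with probability
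$$\left(\sum_y\max\left(\frac{\nu_u(y)}{\nu_u(z)},\frac{\nu_v(y)}{\nu_v(z)}\right)\right)^{-1}\ge\frac{\min(\nu_u(z),\nu_v(z))}{1+\zeta}.$$
Summing over $z$, the centers agree with probability at least $(1-\zeta)/(1+\zeta)\ge1-2\zeta$. ■

Applying the lemma to the sets $H_v$, with a large constant $h$, recovers the following known statement (cf. [14]).

**Corollary 2.4** (existence of partitions): *For every $\epsilon>0$ there is a constant $k$ such that every $K_\tau$-minor-free graph of maximum degree at most $d$ has a random partition into connected parts of size at most $k$ that cuts each edge with probability at most $\epsilon$.*

**Proof of the upper bound in Theorem 1.6:** If $N$ is bounded by a constant, then use the connected components of $G$. Otherwise, apply Lemma 2.3 to the sets of Lemma 2.2, with $\sigma$ so small that the bound on the cut probability is at most $\epsilon/3$. The part of any vertex is found with $2^{O(h)}$ queries.

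Next, refine each part according to Corollary 2.4 with parameter $\epsilon/3$, using separate randomness attached to its least vertex. A part that contains a $K_\tau$-minor is split into singletons instead. The refinement needs no further queries. If $G\in\Pi$, then each edge is cut with probability at most $1/N+\epsilon/3+\epsilon/3\le\epsilon$. ■

### 2.4 The testers

The following reduction is standard, except that $\Pi$ need not be closed under disjoint unions and $\mathcal D$ is arbitrary.

**Lemma 2.5** (from partitions to testers): *Suppose that a local procedure gives access, for every $G$ and $\mathcal D$, to a partition into connected parts of size at most a constant $k$. Suppose also that, whenever $G\in\Pi$, the expected $\mathcal D$-mass of the boundary vertices is at most $\epsilon/100$. Then $\Pi$ can be $\epsilon$-tested, with error probability at most $0.1$, using a constant number of samples, calls to the procedure, and additional queries.*

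**Proof:** Let $f$ bound the number of vertices in the forbidden minors of $\Pi$. The *type* of a part is the isomorphism class of the subgraph that it induces. Let $T$ be the number of possible types.

**Algorithm 2.5.1** (the tester):

1. *Take $\lceil6/\epsilon\rceil$ samples, and reject if any of them is a boundary vertex.*
2. *Take $\ell=\lceil20fT/\epsilon\rceil$ new samples. Let $G'$ be the $N$-vertex graph whose edges are those inside the parts hit by these samples. Accept if and only if $G'\in\Pi$.*

If $G\in\Pi$, then Step 1 rejects with probability at most $0.07$, and Step 2 never rejects.

Suppose that $G$ is $\epsilon$-far from $\Pi$, and fix the partition. If the boundary has mass above $\epsilon/2$, then Step 1 rejects with probability at least $1-e^{-3}$. So assume that its mass is at most $\epsilon/2$.

At any time during Step 2, call a part *novel* if it has not been hit and fewer than $f$ parts of its type have been hit. The mass of the novel parts never increases, and at most $fT$ samples land in a part that is novel at the time. Hence the expected final novel mass is at most $fT/\ell$. With probability at least $0.9$, this mass is at most $\epsilon/2$.

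In that case, let $G''$ keep exactly the edges inside the non-novel parts. Only boundary vertices and vertices of novel parts lose edges, so $G''$ is within distance $\epsilon$ of $G$. It therefore contains a forbidden minor, which lies in at most $f$ of its connected components.

These components embed disjointly in $G'$. Indeed, isolated vertices of $G''$ are isolated in $G'$. For every other type, either $G'$ contains all components of $G''$ of that type, or it contains at least $f$ of them. Thus $G'\notin\Pi$, and the tester rejects. ■

**Proof of the upper bounds in Theorems 1.5 and 1.7:** For Item 2 of Theorem 1.5, apply Lemma 2.5 to the oracle of Theorem 1.6, with cut probability $\epsilon/(100d)$. Together with Observation 1.3, this also gives the upper bound in Theorem 1.7.

For Item 1, note that every forest is a minor of some complete binary tree. So $\Pi$ excludes the complete binary tree $T_j$ of some constant depth $j$. Consider rooted trees of depth at most $h$ with at most $d$ children per node. Let $F_i$ be the largest size of such a tree that contains no downward subdivision of $T_i$, where $F_0=0$.

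In such a tree, the nodes whose subtrees contain a downward subdivision of $T_{i-1}$ form a (possibly empty) path from the root. Hence $F_i\le(h+1)(1+dF_{i-1})$. Applying this to breadth-first search trees, we get $|B(v,h)|=O(h^j)$ in every $G\in\Pi$.

Therefore the sets $Z_v=B(v,h)$ form an $(h,O(h^j))$-labeling. For a large constant $h$, Lemma 2.3 yields a distribution-free partition oracle of constant query complexity, and Lemma 2.5 applies. ■

**Proof of Proposition 1.8:** Let $\eta>0$ be a small constant, and take $k$ from Corollary 2.4 for cut probability $\eta^2/(2d)$. Give each edge $\{u,v\}$ the weight $\mathcal D(u)+\mathcal D(v)$. For $X\subseteq V$, a connected set $S\subseteq X$ of size at most $k$ is *loose in $X$* if the edges between $S$ and $X\setminus S$ have total weight at most $\eta\cdot\mathcal D(S)$.

If $G\in\Pi$, then Corollary 2.4 gives a partition of $G[X]$ that cuts weight at most $\eta^2/2$. Its non-loose parts have total mass at most $\eta$. Hence, for every $X$, the vertices of $X$ that lie in no loose set have mass at most $\eta$.

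Following [12], give each vertex an independent uniform time in $[0,1]$, and start with $X=V$. At the time of $v$, if $v\in X$, then remove from $X$ the first loose set that contains $v$ and make it a part. If there is no such set, then $v$ *fails* and stays in $X$. The vertices that remain at the end, all of which have failed, become singleton parts.

At time $x$, each unprocessed vertex is processed at rate $1/(1-x)$. So, for $G\in\Pi$, the expected mass that fails before time $1-\eta$ is at most $\int_0^{1-\eta}\frac{\eta\,dx}{1-x}=\eta\ln(1/\eta)$. The expected mass processed later is $\eta$.

Every boundary vertex either failed or is an endpoint of an edge that was cut when a loose set was removed. The latter edges have total weight at most $\eta$. Thus the expected boundary mass is at most $\eta(2+\ln(1/\eta))$, which is at most $\epsilon/100$ for small $\eta$.

The action of $v$ depends only on its constant-radius neighborhood and on the actions of earlier vertices within distance $2k$. As in [19], a fixed chain of $i$ further vertices has decreasing times with probability at most $1/i!$. So the expected number of recursive calls is at most $\sum_i(2d)^{2ki}/i!=O(1)$.

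Apply Lemma 2.5, and abort after twenty times the bound on the expected number of queries. The value $N$ is used only for padding $G'$ with isolated vertices. ■

## 3 The lower bound

**Theorem 3.1** (the lower bound): *Suppose that $\Pi$ contains all forests. There is a constant $c>0$ such that the following holds for all sufficiently large even $n$ and all $N\ge n^4$. Every $0.1$-tester for $\Pi$ has query complexity at least $c\cdot\min(\sqrt n,2^{c\sqrt{\log N}})$, even if $V=[N]$ and $\mathcal D$ is promised to be uniform on $n$ vertices.*

Taking $n$ close to $N^{1/4}$ gives the lower bound in Theorem 1.5. Taking it close to the minimum of $N^{1/4}$ and the given bound yields the lower bound in Theorem 1.7. The lower bound in Theorem 1.6 follows from Lemma 2.5, applied to cycle-freeness with $\epsilon=0.1$.

**Proof:** Let $J=\lfloor(\log N)/(4\log d)\rfloor$ and $\mu=1/(10J)$. A *branch* is the following random tree. Start with the infinite $(d-1)$-ary tree, whose root is called the *top*. Give each node $x$ an independent *fuse* $X_x$, which equals each of $0,\ldots,J-1$ with probability $\mu$, and equals $\infty$ with probability $0.9$.

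A node $y$ is *dead* if $X_x=\mathrm{dist}(x,y)$ for some ancestor $x$ of $y$, possibly $y$ itself. Delete all proper descendants of dead nodes. Note that a branch whose top has a finite fuse has depth at most $J-1$.

An *explorer* has access to any number of independent branches. In each step it *visits* a new node, which must be a top or a child of a visited node that is not dead. It learns whether the new node is dead.

**Claim 3.1.1** (deep nodes are hard to reach): *An explorer that makes at most $q$ visits reaches depth $J-1$ with probability at most $q\cdot2^{-\Omega(\sqrt J)}$.*

Proof: Stop the explorer when it first reaches depth $J-1$. The *height* of a visited node is its largest distance to a visited descendant. When the height of $x$ first becomes $i$, we perform a *trial of order $i$*, which *fires* if $X_x=i$. The outcomes of the trials determine everything that the explorer sees.

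Each visit causes at most one trial of each order, and these trials occur at distinct nodes. If $x$ undergoes a trial of order $i$, then its earlier trials did not fire, since otherwise the newly visited node would not exist. So, conditioned on all earlier trials, the trials of the current visit fire independently, each with probability at least $\mu$.

Let $a_i$ be the expected number of nodes whose final height is exactly $i$. Each node of height $i+1$ has a child of height $i$, so $q\ge a_0\ge\cdots\ge a_{J-1}$. The success probability is at most $a_{J-1}$. The expected number of trials of order $t$ is $\sum_{t'\ge t}a_{t'}$.

Fix $i$, and call a visit *fatal* if one of its trials of order at least $i$ fires. A visit that causes $b\le J$ such trials is fatal with conditional probability at least $1-(1-\mu)^b\ge\mu b/2$.

Suppose that the visit of $y$ is fatal because of a trial of order $t\ge i$ at $x$. Then $y$ is the first visited node at distance $t$ below $x$, and there are no deeper nodes below $x$. Hence the ancestor of $y$ at distance $i$ has final height exactly $i$, and it attains this height at the visit of $y$. Distinct fatal visits therefore give distinct nodes of final height $i$. Taking expectations,
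$$a_i\ge\frac\mu2\sum_{t=i}^{J-1}\ \sum_{t'=t}^{J-1}a_{t'}.\tag{4}$$

Let $L=\lceil\sqrt{8/\mu}\,\rceil=O(\sqrt J)$. If $i+L\le J-1$, then Eq. (4) and monotonicity give $a_i\ge(\mu L^2/4)\cdot a_{i+L}\ge2a_{i+L}$. Thus $a_{J-1}\le q\cdot2^{-\lfloor(J-1)/L\rfloor}$. ■

*The two distributions on inputs.* Both have $n$ *core* vertices, and $\mathcal D$ is uniform on the core.

- **YES.** Join each core vertex to the tops of $d$ independent branches, each truncated at depth $J-1$. The result is a forest, so it is in $\Pi$.
- **NO.** Choose $d$ independent uniform perfect matchings on the core. Independently *break* each matching edge with probability $0.1$. A broken edge is deleted, and each of its endpoints is joined to the top of a new independent branch, conditioned on this top having a finite fuse. Of any remaining parallel edges, keep one.

In both cases there are at most $n(1+d^J)\le2\sqrt N$ vertices so far. Add isolated vertices to reach a total of $N$, and label all vertices by a random bijection to $[N]$.

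To order the incidence lists, color the edges properly with $[d]$. In the NO case, the $i^{\rm th}$ matching and the edges that replace it get color $i$. A vertex of degree $d$ lists its neighbor of color $i$ in position $i$. Any other vertex lists its neighbors first, followed by $\bot$'s.

**Claim 3.1.2** (NO instances are far): *With probability $1-o(1)$, as $n$ grows, a NO instance is $0.1$-far from $\Pi$.*

Proof: Take $k$ from Corollary 2.4 for cut probability $0.01$. For each constant $i\ge2$, the expected number of cycles of length $i$ in the union of the matchings is at most $(dn)^i\cdot O(n^{-i})=O(1)$. So, with probability $1-o(1)$, the core spans at least $0.45dn-o(n)$ edges and has $o(n)$ cycles of length at most $k$.

Consider a subgraph of the core that belongs to $\Pi$. It has a partition into connected parts of size at most $k$ that cuts at most $0.005dn$ edges. All but $o(n)$ of the parts are trees. Hence this subgraph has at most $n+0.005dn+o(n)\le0.35dn$ edges.

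It follows that every graph in $\Pi$ omits at least $0.1dn-o(n)$ edges of the core. Each omitted edge changes two of the $dn$ incidence entries of the core vertices. The distance is thus at least $0.2-o(1)$. ■

**Claim 3.1.3** (indistinguishability): *For an algorithm of query complexity $q\le\sqrt n$, the views under YES and under NO are at total variation distance at most $O(q^2/n)+O(q/\sqrt N)+q\cdot2^{-\Omega(\sqrt J)}$.*

Proof: We compare both views to an ideal experiment. In it, each sample is a new vertex joined to $d$ new, untruncated branches. Each newly shown vertex gets a random unused label, and a label that is queried before being shown is declared isolated. Each query shows at most one new branch node, so the algorithm can be simulated by an explorer with at most $q$ visits.

In either real experiment, a query at a label not yet shown hits a non-isolated vertex with probability $O(1/\sqrt N)$. We charge $O(q/\sqrt N)$ for this event.

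Apart from it, the YES experiment can be coupled with the ideal one until two samples coincide or depth $J-1$ is reached. The first event has probability at most $q^2/n$, and the second is bounded by Claim 3.1.1.

In the NO experiment, expose the partners of a core vertex in all $d$ matchings when this vertex is first shown to the algorithm. A *collision* occurs if a sample or a newly exposed partner equals a core vertex that was sampled or exposed before. At most $(d+1)q$ core vertices are involved, so a collision occurs with probability $O(q^2/n)$.

Until a collision occurs, each unexplored edge at a shown core vertex behaves independently as follows. With probability $0.1$, it leads to a branch conditioned on having a finite top fuse. With probability $0.9$, it leads to a new core vertex with $d-1$ unexplored edges. This is exactly the recursive description of a branch, where the core vertices play the role of nodes all of whose ancestors (themselves included) have infinite fuses. So the NO experiment can be coupled with the ideal one until a collision occurs. ■

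By Claim 3.1.2, a tester distinguishes YES from NO with gap at least $1/3-o(1)$. Since $J=\Theta(\log N)$, Claim 3.1.3 gives the stated bound. ■
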